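# Generalized Deconvolution under Common Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=SAX$, in which $K$ independent factors are multiplied by one unobserved volatility $S$ of unknown distribution, and $K$ may exceed the number $L\ge2$ of measurements. It is the cross-section of the ARCH factor model whose nonparametric analysis Bonhomme and Robin (2010) left open. Within the class of factors with tails $O(e^{-|x|^\alpha})$ for some $\alpha>2$, we identify the distributions of $S$ and of all factors up to scale, for any $K$ and even with unknown loadings. For factors with a moment generating function near zero, and known loadings satisfying the usual rank condition (which allows $K=L(L+1)/2$), identification holds for almost every value of the first seven cumulants. It also holds if at most one factor is asymmetric, unless the whitened loadings form a maximal system of equiangular lines. This exception is real: with two measurements, uniform factors with random volatility can be indistinguishable from homoskedastic factors with kurtosis 7.2, in panels of any length. Under additional tail, smoothness and nondegeneracy conditions, a minimum-distance density estimator comes within a power of $\log\log N$ of a logarithmic minimax lower bound. We close with two applications to the permanent-transitory model of earnings.

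**JEL codes:** C13, C14, C23.

**Keywords:** Factor models, deconvolution, conditional heteroskedasticity, nonparametric identification, earnings dynamics.

## 1 Introduction

In this paper, we ask whether the distributions of latent factors can be recovered when the factors share an unobserved volatility. We observe $L$ linear combinations of $K$ independent innovations, all multiplied by the same positive random variable. No distribution is specified, and our interest is in the case $K>L$.

Without the volatility, the problem is well understood. Kotlarski (1967) identified three factors from two measurements, and Horowitz and Markatou (1996) and Li and Vuong (1998) constructed estimators. Building on Székely and Rao (2000), Bonhomme and Robin (2010, BR hereafter) estimated up to $L(L+1)/2$ factor densities, and found earnings shocks to be strongly leptokurtic. Rates for two measurements have since been improved by Kurisu and Otsu (2022) and Chen and Zhang (2025).

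All this work assumes independent factors, whereas earnings shocks display conditional heteroskedasticity (Meghir and Pistaferri, 2004). The distinction matters, because a random scale generates kurtosis by itself. BR end their paper by posing the problem of identifying and estimating the factor densities in the model

$$y_t=A\varepsilon_t,\qquad \varepsilon_t=\sigma(\varepsilon_{t-1})X_t, \tag{1}$$

where $\sigma$ is an unknown scalar function and $X_t$ has independent components. In this model the log characteristic function is no longer additive. Nor can the volatility be separated by taking logarithms, since no linear combination of the measurements need isolate a factor.

We obtain three sets of results, under the maintained Assumption A1 below.

The first concerns thin tails. Within the class of innovations whose tails are $O(e^{-|x|^\alpha})$ for some $\alpha>2$, one cross-section identifies the number of factors, their loadings, their distributions and the distribution of the volatility, up to scale (Theorem 1). Two measurements suffice for any number of factors. The tail condition is weaker than the one that BR use for their asymptotic theory.

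The second covers all innovations with a moment generating function near zero, such as normal mixtures and Laplace or Gamma variables. With known loadings and BR's rank condition, identification holds outside an explicit null set of cumulants of order at most seven. When at most one innovation is asymmetric, the only possible exception is an equiangular design (Theorem 2). Thus common volatility generically costs nothing in BR's count of $L(L+1)/2$ factors. Some exception is unavoidable: identification can fail in Kotlarski's own model, however long the panel (Propositions 1 and 2).

The third concerns estimation. We give a minimum-distance density estimator that is consistent on compact parameter spaces without any moment of the volatility. For sub-Gaussian innovations and sub-exponential volatility, and under a uniform version of the cumulant or symmetry condition, its rate matches a lower bound for the homoskedastic model up to a power of $\log\log N$ (Theorem 3).

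Several earlier papers relax independence in other ways. Mesters and Zwiernik (2024) identify a square, invertible loading matrix in common-variance models. Sentana and Fiorentini (2001) use heteroskedasticity to identify loadings. Ben-Moshe (2018) allows for dependence within groups of factors. In models of earnings, Botosaru and Sasaki (2018) and Arellano, Blundell and Bonhomme (2017) let the persistent shock depend on the persistent state, while keeping the transitory component independent of it. Botosaru (2023) studies unobserved heterogeneity in shock variances. To our knowledge, no earlier result identifies both the factor and the volatility distributions at BR's count of factors.

We borrow the use of analytic continuation under lighter-than-Gaussian tails from Gassiat, Le Corff and Lehéricy (2022), who treat additive noise. Exponential tilting and the pairing of polynomials with moments are classical tools. The link between sums of fourth powers and equiangular lines is also classical (see Reznick, 1992).

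Section 2 describes the model. Section 3 gives the identification results. Sections 4 and 5 treat estimation, Section 6 treats earnings dynamics, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Model and assumptions

### 2.1 Model

In (1), the vectors $X_t$ are identically distributed and independent of the past. A single period therefore has the form

$$Y=SZ,\qquad Z=AX=\sum_{k=1}^KA_kX_k, \tag{2}$$

where $A_k$ is the $k$th column of $A$. We call $(A,S,X)$ a *structure*.

**Assumption A1**

1. *$X_1,\dots,X_K$ are independent, and have densities, zero means and finite moments of all orders.*
2. *$S>0$ is independent of $X$.*
3. *$A$ has rank $L\ge2$, and any two of its columns are linearly independent.*

**Remark 1.** No moment of $S$ is required, which matters because ARCH volatilities typically have Pareto tails. Characteristic functions may vanish. Model (2) also covers GARCH, stochastic volatility and individual heterogeneity in scale.

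**Remark 2.** For known $A$, we say that the structure is *identified* if any $(A,\tilde S,\tilde X)$ that satisfies A1 and generates the same law of $Y$ has $\tilde X=_daX$ and $\tilde S=_dS/a$ for some $a>0$.

**Remark 3.** The volatility is scalar, as in BR's formulation. Factor-specific volatility functions are not identified in general. Let $K\ge L+2$, and let factors $2,\dots,K$ be i.i.d. standard normal. Let the volatility of factor 1 depend on the projection of their lagged values on the kernel of $[A_2,\dots,A_K]$. The data are then those of a homoskedastic model in which factor 1 is a scale mixture.

Passing from (1) to (2) loses nothing in the worst case.

**Proposition 1** *Let $K>L$ and let A1 hold. There is a measurable $\sigma$ such that (1) has a stationary solution in which the $y_t$ are i.i.d. copies of $SAX$.*

*Proof.* The vector $\varepsilon=SX$ has a density. Take a linear coordinate of $\varepsilon$ that is not a function of $A\varepsilon$, and let $U(\varepsilon)$ be its conditional distribution function given $A\varepsilon$, evaluated at that coordinate. Then $U$ is uniform and independent of $A\varepsilon$. Put $\sigma=F_S^{-1}(U)$.

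Suppose that $\varepsilon_t$ is distributed as $SX$ and is independent of $y_1,\dots,y_{t-1}$. Then $\sigma(\varepsilon_t)$ is distributed as $S$ and is independent of $y_1,\dots,y_t$. Hence $\varepsilon_{t+1}$ has the same two properties. ∎

Any failure of identification in (2) is therefore a failure in (1), for panels of every length.

### 2.2 Assumptions

Except in Theorem 1, we take $A$ as known and impose BR's rank condition.

**Assumption A2** *The matrices $A_1A_1^T,\dots,A_KA_K^T$ are linearly independent.*

This implies $K\le L(L+1)/2$. Let $\Sigma=\operatorname{Var}Z$. We call the design *equiangular* if $K=L(L+1)/2$ and

$$(A_j^T\Sigma^{-1}A_k)^2=\frac{(A_j^T\Sigma^{-1}A_j)(A_k^T\Sigma^{-1}A_k)}{L+2}\qquad\text{for all }j\ne k .$$

A system of $L(L+1)/2$ equiangular lines can exist in $\mathbb R^L$ only if $L=2$, $L=3$, or $L+2$ is the square of an odd integer (Lemmens and Seidel, 1973). In particular, no design with $L=4,5,6$ is equiangular.

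### 2.3 Examples

**Example 1: Repeated measurements.** Let $Y_1=S(X_1+X_2)$ and $Y_2=S(X_1+X_3)$, with $v_k=\operatorname{Var}X_k$. The squared cosines between whitened columns are $v_i^2/[(v_i+v_j)(v_i+v_k)]$. Considering the largest $v_i$ shows that the design is equiangular if and only if $v_1=v_2=v_3$.

**Example 2: Split designs.** We call $A$ *split* if there are nonzero $u,v$ such that $(u\cdot A_k)(v\cdot A_k)=0$ for all $k$. Then $u\cdot Z$ and $v\cdot Z$ are independent. Under A2, a matrix with $K=L(L+1)/2$ is never split, because no nonzero quadratic form vanishes at all its columns. This is the case in Example 1 and in BR's spatial model.

## 3 Identification of factor distributions

### 3.1 Notation

A *form* is a homogeneous polynomial on $\mathbb R^L$. Let $\lambda_k(t)=A_k\cdot t$, and let $V_n$ be the span of $\lambda_1^n,\dots,\lambda_K^n$. Define the formal series

$$M=\sum_{n\ge0}M_n,\qquad M_n(t)=\frac{E(t\cdot Z)^n}{n!},\qquad \kappa=\log M=\sum_{n\ge2}\kappa_n .$$

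By independence, $\kappa_n\in V_n$. The coefficient of $\lambda_k^n$ is the $n$th cumulant of $X_k$ divided by $n!$.

For forms $p,F$ of degree $n$, put $\langle p,F\rangle=p(\partial)F/n!$. Then

$$\langle p,\lambda_k^n\rangle=p(A_k),\qquad \langle p,M_n\rangle=Ep(Z)/n!.$$

We write $\|F\|$ for the maximum of $|F|$ on the unit ball of $\mathbb C^L$. Tildes refer to a second structure.

### 3.2 Identifying restrictions

The first lemma removes the volatility, even if it has no moments.

**Lemma 1** *Let two structures satisfy A1, with $SZ=_d\tilde S\tilde Z$. Put $c(n)=E|\tilde Z|^n/E|Z|^n$. For every real $n>0$, and every measurable $g$ that is positively homogeneous of degree $n$ and bounded on the unit sphere,*

$$Eg(\tilde Z)=c(n)\,Eg(Z). \tag{3}$$

*If moreover $\tilde Z=_daZ$, then $\tilde S=_dS/a$.*

The data thus determine each $M_n$ up to one positive number. That number is pinned down when $M_n\notin V_n$, because the component of $M_n$ outside $V_n$ depends only on cumulants of lower order. The next lemma provides the algebra that we need.

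**Lemma 2** *Let A1 and A2 hold.*

1. *If $M_4\in V_4$, the design is equiangular.*
2. *For each even $n\ge6$, there is a form $p_n$ of degree $n$ that vanishes at all columns of $A$, satisfies $Ep_n(Z)>0$, and is such that $Ep_n(Z)$ involves only factor moments of order at most $n-2\lfloor n/6\rfloor$. In particular, $M_n\notin V_n$.*
3. *Let $G$ be a cubic form that is not a multiple of any $\lambda_k^3$. For all $r\ge9$, $F\in V_r$ and $F^*\in V_{r+3}$,*
$$\|F\|\le Cr^9\|FG-F^*\|,$$
*where $C$ is locally bounded in $G$.*

### 3.3 Thin tails

**Theorem 1** *Let $(A,S,X)$ and $(\tilde A,\tilde S,\tilde X)$ satisfy A1 and generate the same law of $Y$. Suppose that, for some $\alpha>2$, $E\exp|X_k|^\alpha$ and $E\exp|\tilde X_k|^\alpha$ are finite for all $k$. Then the two structures have the same number of factors. Moreover, for some $a>0$ and after relabeling,*

$$\tilde A_k\tilde X_k=_da\,A_kX_k\quad\text{for all }k,\qquad \tilde S=_dS/a .$$

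There is no rank condition and no bound on $K$. The tail condition holds if $Z$ satisfies BR's Assumption A4, which requires a moment generating function for the cube of each measurement.

The idea is to choose $u$ orthogonal to $A_k$ and to weight the observations by a high power of $u\cdot Y$. The weights leave the law of $X_k$ unchanged, but make all other factors nearly deterministic. A ratio of two linear combinations of the measurements, from which $S$ cancels, then reveals $X_k$. The difficulty is that concentration need not occur at every power. We show that it occurs on a set of powers of logarithmic density greater than one half, so that any two structures have good powers in common.

### 3.4 General tails

For heavier tails we use a condition on finitely many moments.

**Condition R** *$M_n\notin V_n$ for $n=4,5,7$, and $M_6$ and $M_3^2$ are linearly independent modulo $V_6$.*

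If $ES^7<\infty$, each of these forms is proportional to its counterpart for $Y$. The condition can then be checked from the moments of the data.

**Theorem 2** *Let A1 and A2 hold, and let each $X_k$ have a moment generating function near zero. The structure is identified in each of the following cases:*

*(a) at most one $X_k$ is asymmetric, and the design is not equiangular;*

*(b) Condition R holds;*

*(c) $A$ is split.*

*For every $A$ satisfying A1 and A2, Condition R holds outside a proper algebraic subset of the cumulants of orders $2,\dots,7$ of the factors.*

The competing structure is only required to satisfy A1. Case (c) is essentially Kotlarski's lemma in logarithms, and is included for use in Section 6. The new content lies in (a) and (b), which apply at $K=L(L+1)/2$.

### 3.5 Example 1: A failure of identification

**Proposition 2** *In Example 1, the following two structures generate the same law of $Y$:*

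1. *$S=1$, and the $X_k$ are i.i.d. with characteristic function $\tanh(x)/x$;*
2. *$S$ has density $s^3/[2\sinh(\pi s/2)]$ on $(0,\infty)$, and the $X_k$ are i.i.d. uniform on $[-\frac12,\frac12]$.*

*Proof.* We use the classical integral $\tanh x=\int_0^\infty\sin(sx)/\sinh(\pi s/2)\,ds$. It shows that $\tanh(x)/x$ is the characteristic function of a scale mixture of uniform laws.

Put $(x_1,x_2,x_3)=(-t_1-t_2,t_1,t_2)$. Since these sum to zero,

$$\prod_k\tanh x_k=-\sum_k\tanh x_k,\qquad \sum_k\sin sx_k=-4\prod_k\sin\frac{sx_k}2 .$$

Consequently,

$$\prod_k\frac{\tanh x_k}{x_k}=\int_0^\infty\prod_k\frac{\sin(sx_k/2)}{sx_k/2}\;\frac{s^3\,ds}{2\sinh(\pi s/2)} .$$

Letting $t\to0$ shows that the mixing density integrates to one. The two sides are the two characteristic functions of $Y$. ∎

The factors have kurtosis $7.2$ in the first structure and $1.8$ in the second. By Proposition 1, the second can be realized as an ARCH model whose panel data have exactly the law generated by the first. A homoskedastic analysis would fit those data perfectly, and would report fat-tailed innovations when the true ones are uniform.

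Both laws are symmetric and have a moment generating function near zero. Hence the equiangular exception cannot be deleted from Theorem 2(a), and the tail condition of Theorem 1 must be imposed on both structures.

### 3.6 The volatility function

Once the law of $Z$ is known, so is the joint law of $S_t=\sigma(\varepsilon_{t-1})$ and past measurements. Indeed, for bounded $g$,

$$E\big[g(y_1,\dots,y_{t-1})|y_t|^{i\omega}\big]=E\big[g(y_1,\dots,y_{t-1})S_t^{i\omega}\big]\,E|Z|^{i\omega},$$

and the last factor is nonzero for a dense set of $\omega$ (Appendix A). The distribution of next period's shocks given the observed history is therefore identified.

The function $\sigma$ itself is not identified in general: in Proposition 1, one may replace $U$ by $1-U$. It is identified, up to the common scale, in the linear ARCH model

$$\sigma^2(\varepsilon)=b_0+\sum_kb_k\varepsilon_k^2,$$

provided that the hypotheses of Theorem 2 hold and $ES_t^4<\infty$. To see this, let $h$ be the difference of two candidates for $\sigma^2$. Then $E[h(\varepsilon_t)\mid y_t]=0$, so $Eh=0$ and $A\,E[h\,\varepsilon_t\varepsilon_t^T]A^T=0$. The middle matrix is diagonal, so it is zero by A2. It follows that $Eh^2=0$.

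## 4 Estimation

We observe $N$ independent copies of $Y$, and $A$ is known.

### 4.1 Kurtosis

Normalize $ES^2=1$, and suppose that the design is not equiangular. Let $\Gamma\sim\mathcal N(0,\operatorname{Var}Y)$. By Lemma 2.1, there is a quartic form $p$ that vanishes at all columns of $A$ and has $Ep(\Gamma)\neq0$. Since $M_4=\kappa_4+\kappa_2^2/2$,

$$ES^4=\frac{Ep(Y)}{Ep(\Gamma)},\qquad \sum_k\operatorname{cum}_4(X_k)\,\lambda_k(t)^4=\frac{E(t\cdot Y)^4}{ES^4}-3\,[E(t\cdot Y)^2]^2 .$$

These equations divide the observed kurtosis between the volatility and the individual innovations. Their sample analogs are root-$N$ consistent if $ES^8<\infty$.

### 4.2 Density functions

Let $\theta$ collect the laws of $S,X_1,\dots,X_K$, and let $P_\theta$ be the implied law of $Y$. Let $P_N$ be the empirical law. Define $d(P,P')$ as the supremum of $|P(H)-P'(H)|$ over half-spaces $H$. Given a parameter space $\Theta$, choose $\hat\theta\in\Theta$ such that

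$$d(P_{\hat\theta},P_N)\le\inf_{\theta\in\Theta}d(P_\theta,P_N)+1/N .$$

Let $\hat f_k$ be the density of $X_k$ under $\hat\theta$. Restricting the search to a countable $d$-dense subset makes the estimator measurable.

## 5 Asymptotic theory

Fix $B>0$ and $\beta>1$. We impose the smoothness bound

$$|Ee^{i\tau X_k}|\le B(1+|\tau|)^{-\beta}\quad\text{for all }\tau\text{ and }k. \tag{4}$$

Let $\Theta_B$ be the set of parameters satisfying A1, (4), and

$$ES^2=1,\qquad Ee^{S/B}\le2,\qquad Ee^{X_k^2/B}\le2\quad\text{for all }k.$$

We call $\Theta^0\subset\Theta_B$ *regular* if the law of $X$ ranges over a weakly compact set with one of two properties. Either Condition R holds throughout the set, or throughout the set all factors are symmetric and the design is not equiangular.

**Theorem 3** *Let A2 hold.*

1. *Let $\Theta$ be a weakly compact set of parameters satisfying A1 and (4), no two of which differ only by the scale $a$. If the true $\theta\in\Theta$ satisfies the hypotheses of Theorem 2, then $\max_k\|\hat f_k-f_k\|_\infty\to0$ almost surely.*
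2. *Let $\Theta=\Theta_B$ and let $\Theta^0$ be regular. For some constant $C$, with probability tending to one uniformly over $\Theta^0$,*
$$\max_k\|\hat f_k-f_k\|_\infty\le C\Big(\frac{\log\log N}{\log N}\Big)^{(\beta-1)/2}.$$
3. *Suppose that the columns other than $A_k$ span $\mathbb R^L$, and that $B$ is large enough. There are a regular $\Theta^0$ on which $S=1$, and a constant $c>0$, such that every estimator $\check f_k$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{\Theta^0}\ \Pr\big\{\|\check f_k-f_k\|_\infty\ge c(\log N)^{-(\beta-1)/2}\big\}\ge\tfrac12 .$$

The lower bound is of the type found by Carroll and Hall (1988) for normal errors. Thus the slow worst-case rate is already present without volatility. Not knowing the law of $S$ costs at most a power of $\log\log N$ on these classes.

## 6 Application to earnings dynamics

BR decompose the growth of log earnings as

$$\Delta w_t=\varepsilon_t+\eta_t-\eta_{t-1},\qquad t\ge2,\qquad \eta_1=0, \tag{5}$$

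where $\varepsilon_t$ is now the permanent shock and $\eta_t$ the transitory shock.

### 6.1 Individual heterogeneity in risk

Suppose that all shocks of an individual are multiplied by one unobserved scale $S$, as in Chamberlain and Hirano (1999). Take four periods and BR's normalization $\eta_4=0$. The $3\times5$ loading matrix satisfies A2. It is split, because $\Delta w_2$ and $\Delta w_4$ have no shock in common. If the innovations have moment generating functions near zero, Theorem 2(c) identifies the law of $S$ and the five innovation laws. Neither symmetry nor stationarity is needed.

### 6.2 Time-varying volatility

Now let $(\varepsilon_t,\eta_t)=S_t(e_t,u_t)$. The volatility $S_t>0$ may depend in any way on past shocks and on individual heterogeneity. The pairs $(e_t,u_t)$ are identically distributed, have independent components, and are independent of $S_t$ and the past. This is not a special case of (2), because $\Delta w_t$ mixes two volatilities. The same method nevertheless applies.

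**Theorem 4** *In this model, let $e$ and $u$ satisfy A1.1, and let $ES_t^2<\infty$ for all $t$. Suppose that the true $e$ and $u$ are symmetric and have moment generating functions near zero. Then the law of $(\Delta w_2,\Delta w_3,\Delta w_4)$ identifies the laws of $e$, $u$ and $S_2$ up to a common scale.*

Here $\eta_1=0$ is a restriction and not a normalization, since an initial transitory shock could affect $S_2$.

## 7 Conclusion

Under the conditions of Theorems 1 and 2, the data distinguish non-normal innovations from a common random volatility, even with more factors than measurements. For the factor densities, this answers BR's question within the thin-tailed class that their asymptotic theory covers. It also answers it generically for innovations with a moment generating function. Proposition 2 shows that no unconditional theorem is possible.

Our results leave three gaps. We have not classified the exceptional cases of Theorem 2, namely equiangular designs and designs with several asymmetric factors in which Condition R fails. We require all moments of the innovations. Finally, the estimator of Section 4.2 is a theoretical construction, and we have not studied its computation or its finite-sample behavior.

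# APPENDIX

We rescale the factors so that $|A_k|=1$. The constant $C$ may change from line to line.

## A Proof of Lemma 1

For bounded $g$ on the sphere, let

$$G_g(z)=E\big[|Z|^zg(Z/|Z|)\big].$$

This function is continuous on $\operatorname{Re}z\ge0$ and holomorphic in the interior. Equality of the laws of $Y$ gives, for real $\omega$,

$$ES^{i\omega}\,G_g(i\omega)=E\tilde S^{i\omega}\,\tilde G_g(i\omega).$$

Since $ES^{i\omega}\ne0$ near $\omega=0$, the function $G_g\tilde G_1-G_1\tilde G_g$ vanishes on a segment of the imaginary axis. By the reflection principle, it vanishes identically. Evaluating it at $z=n$ gives (3).

For the same reason, $G_1(i\omega)$ cannot vanish on an interval. If $\tilde Z=_daZ$, it follows that $ES^{i\omega}=E(a\tilde S)^{i\omega}$ for a dense set of $\omega$. By continuity, $\log S$ and $\log(a\tilde S)$ have the same characteristic function. ∎

## B Proof of Theorem 1

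Pool the directions of the two loading matrices. We may then write $Z=\sum_kA_kX_k$ and $\tilde Z=\sum_kA_k\tilde X_k$, where $X_k$ or $\tilde X_k$ may be zero, but not both. Put

$$a_k=\frac{\operatorname{sd}(\tilde X_k)}{\operatorname{sd}(X_k)}\in[0,\infty],\qquad \gamma_n=\frac{c(n+1)}{c(n)} .$$

Throughout this proof, $n\ge1$ is real.

Fix $k$. Choose $u$ orthogonal to $A_k$ and to no other column, and choose $v$ with $v\cdot A_k=1$. Define

$$T=u\cdot Z,\qquad R=v\cdot Z-X_k,\qquad W=(X_k+R)/T .$$

The variable $T$ is nondegenerate and centered. Let $P_n$ be the probability measure with density proportional to $T_+^n$, and let $t_n=ET_+^{n+1}/ET_+^n$ be the mean of $T$ under $P_n$. Under $P_n$, $X_k$ keeps its law and remains independent of $(T,R)$. By Lemma 1,

$$W\text{ under }P_n\ =_d\ \tilde W\text{ under }\tilde P_n,\qquad \tilde t_n=\gamma_nt_n. \tag{6}$$

**(i) Concentration of $T/t_n$.** By log-convexity of moments, $t_n$ is nondecreasing and

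$$t_n\le(ET_+^{2n}/ET_+^n)^{1/n}\le Cn^2 .$$

Summing over dyadic intervals gives $\int_1^\infty n^{-1/2}\log(t_{n+1}/t_n)\,dn<\infty$. Hence $\log(t_{n+1}/t_n)\le n^{-1/2}$ outside a set on which $\int dn/n<\infty$. The variance of $T/t_n$ under $P_n$ is $t_{n+1}/t_n-1$. So $T/t_n\to1$ in $P_n$-probability as $n\to\infty$ outside that set.

**(ii) A large set of good powers.** Let $\Lambda(\tau)=\log Ee^{\tau T}$ and $\rho=\alpha/(\alpha-1)<2$. For $\tau\ge1$, Young's inequality gives $\Lambda(\tau)\le C\tau^\rho$. Convexity then gives $\Lambda'(\tau)\le C\tau^{\rho-1}$.

Write $\tau=e^x$, $n=\tau\Lambda'(\tau)$ and $\nu(x)=\log n$. Then

$$\nu'(x)=1+\tau\Lambda''/\Lambda'\ge1,\qquad \nu(x)\le\rho x+C .$$

Fix $D$ such that $1/\rho-1/D>1/2$. Call $x\ge0$ *good* if $\Lambda''(\tau)\le\tau^{\rho/2-1}$ and $\nu'(x)\le D$.

The first requirement fails on a set of finite Lebesgue measure, because

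$$\int_1^\infty\Lambda''(\tau)\,\tau^{-\rho/2}\,d\tau\le C\sum_{j\ge0}2^{j(\rho/2-1)}<\infty .$$

The second fails on a subset of $[0,\bar x]$ of measure at most $(\rho\bar x+C)/D$. The map $\nu$ does not decrease measure, and sends $[0,\bar x]$ into $[-C,\rho\bar x+C]$. Therefore the values of $n$ that come from good $x$ have lower logarithmic density at least $1/\rho-1/D>1/2$.

Remove from this set the exceptional sets of step (i) for both structures, and call the result $\mathcal N_k$. Define $\tilde{\mathcal N}_k$ in the same way for the second structure.

**(iii) Recovery of $X_k$.** Let $n\in\mathcal N_k$. Let $P^\tau$ have density proportional to $e^{\tau T}$, and let $\bar T=\Lambda'(\tau)=n/\tau$. The density of $P_n$ with respect to $P^\tau$ is proportional to

$$w=(T/\bar T)_+^n\,e^{-n(T/\bar T-1)}\le1 .$$

Under $P^\tau$, $T/\bar T$ has mean one and variance at most $D/n$. By Chebyshev's inequality, $|T/\bar T-1|^2\le2D/n$ with probability at least $1/2$. For large $n$, this event implies $w\ge e^{-2D}$, since $\log(1+s)-s\ge-s^2$ for $|s|\le1/2$. Thus

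$$P_n\le2e^{2D}P^\tau. \tag{7}$$

Under $P^\tau$ the factors are independent, and $\operatorname{Var}T=\Lambda''(\tau)\to0$. Hence the variance of every $X_j$ with $j\ne k$ tends to zero. The tilted means of the terms $(u\cdot A_j)X_j$ are nonnegative and sum to $\bar T$. Hence $b_n=E^\tau R/\bar T$ is bounded.

It follows that $R-b_nT\to0$ in $P^\tau$-probability, and so in $P_n$-probability by (7). Since $T(W-b_n)=X_k+R-b_nT$, step (i) yields

$$t_n(W-b_n)\to_dX_k\quad\text{along }\mathcal N_k. \tag{8}$$

**(iv) Comparison of scales.** Along $\mathcal N_k$, step (i) for the second structure gives

$$\tilde t_n(\tilde W-b_n)=\tilde X_k+\xi_n+o_P(1),$$

where $\xi_n=\tilde t_n(\tilde R/\tilde T-b_n)$ is independent of $\tilde X_k$.

Suppose that $\gamma_n\to\gamma<\infty$ along a subsequence of $\mathcal N_k$. By (6) and (8), the left side converges in law to $\gamma X_k$. So $|Ee^{is\gamma X_k}|\le|Ee^{is\tilde X_k}|$ for all $s$. Expanding at zero gives $\gamma^2\operatorname{Var}X_k\ge\operatorname{Var}\tilde X_k$. This argument, and the same argument with the structures exchanged, prove that

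$$\liminf_{n\in\mathcal N_k}\gamma_n\ge a_k,\qquad \limsup_{n\in\tilde{\mathcal N}_j}\gamma_n\le a_j .$$

The sequence $\gamma_n$ does not depend on $j$ or $k$. The set $\mathcal N_k\cap\tilde{\mathcal N}_j$ is unbounded, because both sets have lower logarithmic density above one half. Hence $a_k\le a_j$ for all $j,k$. All the $a_k$ are therefore equal to one number $a$. It is positive and finite, because neither $Z$ nor $\tilde Z$ is zero.

Finally, $\gamma_n\to a$ along $\mathcal N_k\cap\tilde{\mathcal N}_k$. By (6), and by (8) for both structures, $\tilde X_k$ has the law of a translate of $aX_k$. Both are centered, so $\tilde X_k=_daX_k$. Lemma 1 gives the law of $\tilde S$. ∎

## C Proofs of Lemma 2 and Theorem 2

The Hessian of $\sum_ka_k\lambda_k^n$ at $t$ is

$$n(n-1)\sum_ka_k\lambda_k(t)^{n-2}A_kA_k^T. \tag{9}$$

By A2, the forms $\lambda_k^n$ are therefore linearly independent for each $n\ge2$. Also by A2, there are quadratic forms $Q_k$ with $Q_k(A_j)=\mathbf 1\{j=k\}$.

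### C.1 Proof of Lemma 2

**Part 1.** If $M_4\in V_4$, then $\kappa_2^2\in V_4$. After whitening, this reads $|t|^4=\sum_kw_k(b_k\cdot t)^4$, where the $b_k$ are the whitened columns scaled to unit length. Contracting both tensors with a symmetric matrix $D$ gives

$$\tfrac13\big(\operatorname{tr}(D)I+2D\big)=\sum_kw_k(b_k^TDb_k)\,b_kb_k^T .$$

The left side ranges over all symmetric matrices, so $K=L(L+1)/2$.

Take $D=\frac32\big(b_jb_j^T-I/(L+2)\big)$. The left side then equals $b_jb_j^T$, and A2 gives

$$\tfrac32w_k\big[(b_j\cdot b_k)^2-1/(L+2)\big]=\mathbf 1\{j=k\}.$$

Taking $j=k$ shows that $w_k\neq0$. Taking $j\ne k$ shows that the design is equiangular.

**Part 2.** The space of cubic forms has dimension $L(L+1)(L+2)/6>K$. So some nonzero cubic $P$ vanishes at all columns. Put $m=\lfloor n/6\rfloor$ and

$$p_n(y)=P(y)^{2m}|y|^{n-6m}.$$

This form is nonnegative, and $Ep_n(Z)>0$ because $Z$ has a density. The polynomial $P(Ax)$ has degree at most two in each $x_k$. Hence $p_n(Ax)$ has degree at most $n-2m$ in each $x_k$.

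**Part 3.** Put $n=r+3$ and $F=\sum_ja_j\lambda_j^r$. We use the identity

$$\langle p,\lambda_j^{n-l}G_l\rangle=\frac{(n-l)!}{n!}\,[G_l(\partial)p](A_j), \tag{10}$$

valid for any form $G_l$ of degree $l$.

Fix $k$. Write $G=\sum_{l=0}^3\lambda_k^{3-l}G_l$, where $G_l$ is a form of degree $l$ in the component of $t$ orthogonal to $A_k$. By hypothesis, $G_1,G_2,G_3$ are not all zero. For a unit vector $u\perp A_k$ and $i\in\{1,2,3\}$, let

$$p(y)=Q_k(y)^4\,(u\cdot y)^i\,(A_k\cdot y)^{r-5-i}.$$

We first bound the pairing with $p$. Write $p=p_0(y)(A_k\cdot y)^{n-e}$, where $p_0$ has degree $e\le11$. For any form $\Phi$ of degree $n$,

$$\langle p,\Phi\rangle=\frac{(n-e)!}{n!}\,[p_0(\partial)\Phi](A_k).$$

Cauchy's estimate on a polydisc of radius $1/n$ about $A_k$ then gives $|\langle p,\Phi\rangle|\le C\|\Phi\|$.

The form $p$ vanishes to order at least four at each $A_j$ with $j\ne k$, and to order $i$ at $A_k$. By (10),

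$$\langle p,FG-F^*\rangle=a_k\binom ni^{-1}G_i(u)+a_k\sum_{l>i}\langle p,\lambda_k^{n-l}G_l\rangle .$$

Taking the supremum over $u$, we obtain

$$|a_k|\,\|G_i\|\le Cn^3\Big(\|FG-F^*\|+|a_k|\sum_{l>i}\|G_l\|\Big).$$

Applying this for $i=3,2,1$ in turn gives $|a_k|\sum_{i\ge1}\|G_i\|\le Cn^9\|FG-F^*\|$. Since $\|F\|\le\sum_k|a_k|$, the claim follows. ∎

### C.2 Proof of Theorem 2

Rescale the second structure so that $c(2)=1$. Put $\Delta=\tilde M-M$ and $H=\tilde\kappa-\kappa$. By Lemma 1 and independence,

$$\Delta_n=\delta_nM_n,\qquad \delta_n=c(n)-1>-1,\qquad H_n\in V_n .$$

It suffices to prove that $\Delta=0$. For then $H=0$, and all factor cumulants agree. The true factors have moment generating functions, so they are determined by their moments. Lemma 1 then identifies the law of $S$.

**Case (c).** Apply (3) to $|u\cdot y|^i|v\cdot y|^j$ and to each of its two factors. Independence gives $c(i+j)=c(i)c(j)$. Since $c(2)=1$, we get $c(n)=1$ for every positive integer $n$.

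**Case (b).** We have the identity

$$H=\Delta\,\Omega,\qquad \Omega=\int_0^1(M+s\Delta)^{-1}ds, \tag{11}$$

in which $\Omega_0=1$, $\Omega_1=0$ and $\Omega_3=-M_3-\Delta_3/2$.

In degree four, (11) gives $\delta_4M_4\in V_4$, so $\delta_4=0$. In degree six, it then gives

$$\delta_6M_6-\delta_3(1+\delta_3/2)M_3^2\in V_6 .$$

By Condition R, $\delta_6=\delta_3=0$. Degrees five and seven now give $\delta_5=\delta_7=0$.

Suppose that $r\ge8$ is the first index with $\Delta_r\ne0$. Then $H_r=\delta_rM_r$, so $M_r\in V_r$. By Lemma 2.2, $r$ is odd.

The factor moments of order less than $r$ agree. Only such moments enter $Ep_{r+1}(Z)$ and $Ep_{r+3}(Z)$. Hence (3) gives $\delta_{r+1}=\delta_{r+3}=0$. In degree $r+3$, identity (11) reduces to

$$H_rM_3+H_{r+3}=0 .$$

Because $M_3^2\notin V_6$, the cubic $M_3$ is not a multiple of any $\lambda_k^3$. Lemma 2.3 yields $H_r=0$, a contradiction.

**Case (a).** Let $X_2,\dots,X_K$ be symmetric. By Lemma 2, $M_n\notin V_n$ for every even $n\ge4$.

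We prove by induction on $n$ that $EX_k^n=E\tilde X_k^n$ for $k\ge2$, and also for $k=1$ when $n$ is even. For $n=2$ this follows from $c(2)=1$ and A2.

Write $M=\mu(\lambda_1)G$, where $\mu$ is the moment series of $X_1$ and $G$ is an even series. If the claim holds below $n$, then

$$\Delta_n=\big[(\tilde\mu-\mu)(\lambda_1)\,G\big]_n+F,\qquad F=\sum_{k\ge2}a_k\lambda_k^n,\qquad a_k=\frac{E\tilde X_k^n-EX_k^n}{n!}.$$

If $n$ is even, the bracket equals $a_1\lambda_1^n$, with $a_1$ defined in the same way. Thus $\delta_nM_n\in V_n$. This forces $\delta_n=0$, and then all the $a_k$ vanish.

If $n$ is odd, both the bracket and $M_n$ are divisible by $\lambda_1^3$. So $F$ is too, and its Hessian vanishes on the hyperplane $\lambda_1=0$. By (9) and A2, $a_k=0$ for $k\ge2$. This completes the induction.

We have shown that $|Z|$ and $|\tilde Z|$ have the same even moments. Attach an independent random sign to each. The resulting variables have the same moments, and the first has a moment generating function. Hence $|Z|=_d|\tilde Z|$, so $c\equiv1$ and $\Delta=0$.

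**Genericity of Condition R.** Each requirement in Condition R says that some minor, polynomial in the cumulants, is nonzero. It suffices to exhibit one vector of cumulants at which all the requirements hold.

Set the cumulants of $X_3,\dots,X_K$ to zero. Choose those of $X_1$ and $X_2$ so that all their moments of orders $2,\dots,7$ are nonzero. The forms in Condition R are then polynomials in $\lambda_1,\lambda_2$ with no term in $\lambda_1^{n-1}\lambda_2$.

Suppose that such a polynomial lies in $V_n$. On the hyperplane $\lambda_2=0$, its Hessian is a combination of $A_1A_1^T$ and $A_2A_2^T$. By (9), the polynomial is then a combination of $\lambda_1^n$ and $\lambda_2^n$.

But $M_n$ contains the term $\lambda_1^2\lambda_2^{n-2}$ for $n=4,\dots,7$. The only mixed term of $M_3^2$ is $\lambda_1^3\lambda_2^3$, and its coefficient is nonzero. Hence Condition R holds at this point. ∎

## D Proof of Theorem 3

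Half-spaces form a Vapnik–Chervonenkis class, and $d(P_{\hat\theta},P_\theta)\le2d(P_N,P_\theta)+1/N$. So this distance tends to zero almost surely. It is also at most $N^{-1/3}$ with probability tending to one, uniformly in $\theta$.

**Part 1.** The map $\theta\mapsto P_\theta$ is weakly continuous. By the Cramér–Wold theorem, every limit point of $\hat\theta$ generates $P_\theta$. By Theorem 2, every limit point equals $\theta$. Bound (4) and dominated convergence in the Fourier inversion formula give uniform convergence of the densities.

**Part 2.** Tildes now refer to $\hat\theta$. Constants are uniform over $\theta\in\Theta^0$ and $\hat\theta\in\Theta_B$. Choose the unit of measurement so that $\|M_n\|,\|\tilde M_n\|\le4^{-n}$ for $n\ge1$. Then $\sum_n\|\Omega_n\|\le2$ in (11).

*(i) Moments of the data.* Let $J=\lfloor c_0\log N/\log\log N\rfloor$, where $c_0$ is a small constant. On $\Theta_B$, $\Pr(|Y|>x)\le Ce^{-x^{2/3}/C}$. Integrating differences of distribution functions shows that the $n$th moments of any unit projection of $Y$ differ by at most $n^{Cn}N^{-1/6}$ between the two structures.

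The real and complex sup norms of a form of degree $n$ agree within a factor $C^n$. Also, $E\tilde S^n\ge1$ for $n\ge2$. Hence, for $2\le n\le J+3$,

$$\Delta_n=\delta_nM_n+e_n,\qquad \delta_n=\frac{ES^n}{E\tilde S^n}-1,\qquad \|e_n\|\le\epsilon:=J^{CJ}N^{-1/6}.$$

Here $\delta_2=0$, and $\epsilon\le1$ for large $N$ if $c_0$ is small.

Put $D_n=\epsilon+\max_{j\le n}\|\Delta_j\|$. By (11), $\|H_n\|\le2D_n$. Pairing $H_n$ with $Q_k(y)(A_k\cdot y)^{n-2}$ bounds the difference in the $n$th cumulant of $X_k$ by $Cn!\,D_n$. By the moment–cumulant formula, factor moments of order at most $n$ differ by at most $n^{Cn}D_n$.

*(ii) Low orders.* Suppose first that Condition R holds on $\Theta^0$. By compactness, the independence relations in Condition R hold uniformly. Repeat the arguments of case (b) in degrees four, six, five and seven, now with errors $O(\epsilon)$. Since $-1<\delta_3\le C$, they give $D_7\le C\epsilon$.

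*(iii) Even orders.* The density of $Z$ is uniformly bounded by (4), and $E|Z|^2\le C$. Hence $|P(Z)|$ and $|Z|$ both exceed a fixed positive constant with probability at least $1/2$. So $Ep_n(Z)\ge C^{-n}$. Pairing $\Delta_n$ with $p_n$ and using Lemma 2.2 gives

$$\|\Delta_n\|\le n^{Cn}D_{n-2\lfloor n/6\rfloor}\qquad\text{for even }n\ge6. \tag{12}$$

*(iv) Odd orders.* For odd $r\ge9$, identity (11) gives

$$\|H_r-\Delta_r\|\le CD_{r-1},\qquad \|H_rM_3+H_{r+3}\|\le C\big(D_{r-1}+\|\Delta_{r+1}\|+\|\Delta_{r+3}\|\big).$$

The term $\Delta_{r+2}$ is absent because $\Omega_1=0$. Lemma 2.3 and (12) now imply, for $8\le n\le J$,

$$D_n\le n^CD_{n-1}+n^{Cn}D_{h(n)},\qquad h(n)=\min\{n-1,\lfloor2n/3\rfloor+4\}. \tag{13}$$

In the symmetric case, $\Delta_n=e_n$ for odd $n$. Lemma 2.1 handles $n=4$, and (12) handles the other even orders. So $D_7\le C\epsilon$ and (13) hold in that case too.

*(v) Conclusion.* For $n\ge48$ we have $h(n)\le3n/4$. Induction on (13) therefore gives $D_n\le C'n^{C'n}\epsilon$, for a sufficiently large constant $C'$.

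By Taylor's formula and sub-Gaussianity, the two characteristic functions of $X_k$ differ at $\tau$ by at most

$$J^{CJ}N^{-1/6}e^{|\tau|}+2\big(C|\tau|/\sqrt J\big)^J .$$

If $c_0$ and $c_1$ are small, this is at most $N^{-1/8}+2^{-J}$ for $|\tau|\le c_1\sqrt J$. Use (4) at the remaining frequencies. Fourier inversion then bounds $\|\hat f_k-f_k\|_\infty$ by $CJ^{-(\beta-1)/2}$.

**Part 3.** Let $S=1$. Take normal factors, with variances for which the design is not equiangular. Such variances exist: when $K=L(L+1)/2$, $\Sigma$ ranges over an open set. Rescale so that $X_k$ has the standard normal density $\phi$.

For large $T$, let $f_T=\phi\,(1+h_T)$, where

$$h_T(x)=T^{-\beta}\int_T^{2T}\big(\cos\omega x-e^{-\omega^2/2}\big)\,d\omega .$$

We have $|h_T|\le2T^{1-\beta}$ and $\int\phi h_T=0$, so $f_T$ is a symmetric density. Its Fourier transform is bounded by $C(1+|\tau|)^{-\beta}$, uniformly in $T$. Together with their limit $\phi$, these densities define a regular set. Moreover, $f_T(0)-\phi(0)\ge cT^{1-\beta}$.

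In the normal model, $X_k$ given $Y$ is normal with some variance $v\in(0,1]$, because the other columns span $\mathbb R^L$. The likelihood ratio of one observation is $1+E[h_T(X_k)\mid Y]$. It differs from one by at most $2T^{1-\beta}e^{-vT^2/2}$.

Take $T^2=(\log N)/v$. The $\chi^2$ divergence per observation is then $o(1/N)$. The total variation distance between the laws of the two samples tends to zero, and Le Cam's two-point argument gives the bound. ∎

## E Proof of Theorem 4

Let $v_e$ and $v_u$ be the innovation variances. The number

$$\ell=\frac{v_e+v_u}{v_u}=-\frac{E(\Delta w_2)^2}{E(\Delta w_2\Delta w_3)}$$

is identified. For any bounded function $g=g(\Delta w_2)$, conditioning on the past gives

$$E[g\,\Delta w_2\Delta w_3]=-E[g\,\Delta w_2\,\eta_2],$$

$$E[g\,\Delta w_3\Delta w_4]=-v_uE[gS_3^2],$$

$$E[g\,(\Delta w_3)^2]=E[g\,\eta_2^2]+(v_e+v_u)E[gS_3^2].$$

Hence $E[g\,\eta_2^2]=E[g\,((\Delta w_3)^2+\ell\,\Delta w_3\Delta w_4)]$. Since $\Delta w_2=\varepsilon_2+\eta_2$, the data identify $E[g\,P(\varepsilon_2,\eta_2)]$ for every quadratic form $P$.

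Put $V=e+u$, and take $g(x)=|x|^{i\omega}\operatorname{sgn}(x)^j$ with $j\in\{0,1\}$. The identified quantity equals

$$ES_2^{2+i\omega}\cdot E\big[|V|^{i\omega}\operatorname{sgn}(V)^jP(e,u)\big].$$

The continuation argument of Appendix A applies to the second factor. For two observationally equivalent structures and every integer $n\ge2$, it gives

$$E[\tilde V^{n-2}P(\tilde e,\tilde u)]=c(n)\,E[V^{n-2}P(e,u)],\qquad c(n)=\frac{E|\tilde V|^n}{E|V|^n}. \tag{14}$$

Normalize $c(2)=1$, so that the variances agree. Suppose that the moments of both innovations agree below order $n$.

If $n$ is odd, the right side of (14) is zero by symmetry. If $n\ge4$ is even, consider

$$E[V^{n-2}eu]=\sum_{i=0}^{n-2}\binom{n-2}{i}Ee^{i+1}\,Eu^{n-1-i}.$$

This involves only moments of order below $n$, and it is positive by symmetry. Thus $c(n)=1$.

In both cases, $E[\tilde V^{n-2}P(\tilde e,\tilde u)]=E[V^{n-2}P(e,u)]$ for all $P$. Taking $P=e^2$ and $P=u^2$ shows that the $n$th moments agree. By induction all moments agree, and so do the laws of the innovations. The last argument of Appendix A, applied to $\Delta w_2=S_2V$, identifies the law of $S_2$. ∎
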